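# Near-Optimal Play in a Time-Varying Social Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The lookahead algorithm of Carr, Raboin, Parker and Nau finds a Cultaptation strategy whose expected per-round utility is within $\eta v_{max}/d$ of optimal. Its running time is exponential in the expected lifetime $1/d$. We obtain the same guarantee in polynomial time, for each fixed $\eta$, under two conditions. The distributions of new and observed values may vary arbitrarily with the round, but not otherwise with the history, and the probabilities of change must stay within a fixed ratio. Without the second condition we obtain quasi-polynomial time. If the observation distribution is an arbitrary function of the history, given by an oracle, exponential time is unavoidable.

**Keywords**: Social Learning, Cultaptation, Approximation Schemes, Restless Bandits

## Introduction

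Someone who needs a better way of doing things can experiment or can copy a neighbor. Which is wiser depends on how fast knowledge goes out of date and on what the neighbors have to offer, and both can vary over a lifetime. The Cultaptation tournament (Rendell et al. 2010) turned this choice into a game.

Carr et al. (2009) formalized the problem facing one agent. Let $m$ be the number of actions, $V\subseteq[0,v_{max}]$ the set of their possible values, and $d$ the probability of death per round. Expected per-round utility ($EPU$) lies between $0$ and $v_{max}/d$, so we write an error $\epsilon$ as $\eta v_{max}/d$. Their main result is that lookahead to depth $\log_{1-d}\eta$ achieves this error, in time $O((3m|V|)^{\log_{1-d}\eta})$. They leave the exponential running time as a problem for future work.

We prove three results. In the first two, the value and observation distributions are arbitrary functions of the round alone.

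First, if the probabilities of change lie within a factor $\kappa$ of each other, the same error can be achieved in time $|V|(2/d)^{(\kappa/\eta)^{O(1)}}$ (Theorem 1). This is polynomial for fixed $\eta$ and $\kappa$, however many actions there are and however slowly they change.

Second, for arbitrary probabilities of change, a $1-\rho$ fraction of the optimum, less $\eta v_{max}/d$, can be achieved in time quasi-polynomial in $1/(\eta d)$ for fixed $\rho$ (Theorem 2).

Third, Carr et al. also allow observations to depend on the entire history. When that dependence is given by an oracle, every algorithm with $\eta\le1/64$ needs $2^{\Omega(1/d)}$ queries (Proposition 1). So some restriction on observations is necessary.

Time variation rules out the obvious simplifications. An opportunity may last a single round, so a strategy cannot be paused or shifted, and a value that is lost may never be offered again.

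## Definitions

Each of the $m$ actions has a hidden value. In each round the agent makes one move.

- It may *innovate* ($Inv$), learning an unknown action and its value.
- It may *observe* ($Obs$), learning an action and a value from another agent.
- It may *exploit* a known action, seeing its value and receiving that value as payoff.

Only exploitation pays. We call an innovation or an exploitation a *look*. An action is *touched* when it is looked at or observed. Its *stamp* is the last round in which it was touched, or $-\infty$ if it is unknown.

## Formal Model

**Transition Probabilities.** At the start of round $t$, each action independently *changes* with probability $c(t)$, and a new value drawn from $\pi_t$ is *born* on it. Initial values are born in round 0, so we put $c(0)=1$. An action's *log* lists its changes and their values. By "a value" we mean one particular draw, which lasts until its action changes or is overwritten.

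An observation in round $t$ returns $v$ with probability $\pi_{Obs}(v|t)$ and overwrites a uniformly random action with $v$. With any remaining probability it returns nothing. This is Equation 3 of Carr et al. (2009), with the history replaced by the round. For exploitation we use the process they describe, indexed so that the probabilities sum to one. With indices $r\ge0$, define

$$\lambda(s,t)=\prod_{s<r\le t}(1-c(r)),\qquad q(s,t;u)=\sum_{s<r\le t}c(r)\pi_r(u)\lambda(r,t).$$

A look in round $t$ at an action with stamp $s$ is a *repeat* of the last value with probability $\lambda(s,t)$. It is a *renewal* with value $u$ with probability $q(s,t;u)$. We call $z(s,t)=-\ln\lambda(s,t)$ the *hazard*.

Call this game $\Gamma$. Other pairs $(\lambda,q)$ define other games, in which any leftover probability gives a *blank*, with value 0.

**Strategy Representation.** Strategies may randomize and keep private memory. In all these games, the multiset of (last value, stamp) pairs is a Markov state. So the optimum is unchanged if the agent may choose which unknown action to innovate, or if a look reveals the action's log so far. Our proofs use both conveniences. A real agent that must tell repeats from renewals can sample the kind of outcome from its conditional distribution.

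**Problem Specification.** Let

$$EPU(S)=\sum_{n\ge1}\frac{(1-d)^{n-1}}{n}\,E[\text{payoff of } S \text{ in rounds } 1,\dots,n],$$

and let $EPU^*$ be its maximum. Given $d,\eta\in(0,1)$, we seek $S$ with $EPU(S)\ge EPU^*-\eta v_{max}/d$. Running times count real-number operations. All constants in $O(\cdot)$ are absolute.

## Analysis of *EPU*

### Computation of *EPU*

Scale so that $v_{max}=1$. As in Carr et al. (2009), dropping the terms with $n>k$ costs at most $(1-d)^k/d$. What remains is the expected sum of the payoffs with weights $w_t=\sum_{n=t}^k(1-d)^{n-1}/n$. We write $OPT$ for its maximum in a given game. The weights decrease, and

$$\sum_t w_t\le\frac1d,\qquad \sum_t w_t^2\le\sum_{n,n'}\frac{(1-d)^{n+n'-2}}{\max(n,n')}\le\frac2d.\tag{1}$$

Rounding all values down gives a game of the same kind. Its strategies earn at least as much in the original game. Its optimum is at least the rounded payoff of any original strategy, since the discarded digits do not affect the transitions.

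### Moving a Strategy Between Games

An agent can run a strategy meant for a different game, inventing the outcomes that it cannot supply.

**Lemma 1.** *Let $(\lambda,q)$ and $(\lambda',q')$ be games with the same $m$ and $\pi_{Obs}$, and let $S$ be a strategy for the first. Give each sighting of a value a label in $[0,1]$, determined by the history, including the kinds of outcome. Suppose that at every look at an action with stamp $s$ and last label $\theta$, the label $\theta'$ following a repeat and the labels $\theta_u$ following renewals satisfy*

$$\theta'\lambda(s,t)\le\theta\lambda'(s,t),\qquad \theta_u\,q(s,t;u)\le q'(s,t;u).$$

*Then an explicit strategy for the second game earns, in expectation in each round, at least the payoff of $S$ multiplied by its label.*

*Proof.* The agent makes the moves of $S$, reports outcomes to $S$, and keeps a flag for each action. It maintains two invariants:

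- Given the reported history, the flags are independent, and each is on with probability equal to its action's label.
- If a flag is on, the real last value is at least the reported one.

Observations are reported truthfully and flagged with the required probability. At a look, a real repeat of a flagged action is reported as a flagged repeat with probability $\theta'\lambda/(\theta\lambda')$. A real renewal $u$ is reported as a flagged renewal with probability $\theta_uq(u)/q'(u)$. Given the reported history, these events have probabilities $\theta'\lambda$ and $\theta_uq(u)$.

In every other case the agent reports an unflagged repeat, an unflagged renewal $u$, or a blank, in proportion to $(1-\theta')\lambda$, $(1-\theta_u)q(u)$ and $1-\lambda-\sum_uq(u)$. A blank is flagged with the probability its label requires.

The report has the correct law. Only one flag was consulted, so both invariants persist, and they imply the payoff bound. □

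### Counting Values Under Adaptive Observation

Observations destroy values, and a strategy chooses when to observe in the light of what it has seen. The next lemma controls the number of surviving values at a fixed time, with bounds independent of the number of steps.

Consider a population of $N_i$ tokens, with $N_0=0$. In step $i$, each token survives with a probability $p_i$ determined by the past. There are also several chances of a birth, whose probabilities sum to a deterministic number $\beta_i$. Given the past, any two of these survival and birth events are nonpositively correlated. Put $\mu_0=0$ and $\mu_i=p_i\mu_{i-1}+\beta_i$.

**Lemma 2.** *For every fixed $n$, $K\ge1$ and $\zeta\in(0,1]$:*

*(a) $E[(N_n-\mu_n)^2/(K+\mu_n)^2]\le10/K$;*

*(b) $\Pr(N_n\ge1,\ \mu_n\le\zeta)=O(\sqrt\zeta)$.*

*Proof.* (a) Let $D=N-\mu$ and $G=D^2-N$. Given the past, $EN_i=p_iN_{i-1}+\beta_i$ and

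$$E[N_i(N_i-1)]\le p_i^2N_{i-1}(N_{i-1}-1)+2p_i\beta_iN_{i-1}+\beta_i^2.$$

Hence $EG_i\le p_i^2G_{i-1}$. Also $G+2\mu=D(D-1)+\mu\ge0$. Indeed, the product is negative only if $0<D<1$, and then $N\ge1$ and $D(D-1)\ge D-1\ge-\mu$.

Let $r_i=\sum_{i<j\le n}\beta_j$ and $T_i=K+\mu_i+r_i$. Then $T_{i-1}-T_i=(1-p_i)\mu_{i-1}$ and $p_iT_{i-1}\le T_i\le T_{i-1}$. So the conditional drift of $G/T^2$ is at most

$$G_{i-1}\Big(\frac{p_i^2}{T_i^2}-\frac1{T_{i-1}^2}\Big)\le\frac{4(1-p_i)\mu_{i-1}}{T_{i-1}^2}\le\frac4{T_i}-\frac4{T_{i-1}}.$$

Thus $E[G_n/T_n^2]\le4/K$. Since $D^2\le2G+1+2\mu$, part (a) follows.

(b) Now let $T_i=\zeta+\mu_i+r_i$. The drift of $N/T$ in step $i$ is at most $\beta_i/(\zeta+r_{i-1})$. Let $j$ be the last index with $r_j\ge1$, or $0$ if there is none. Part (a) with $K=1$ gives $E[N_j/T_j]\le1+\sqrt{10}$. The later drifts sum to at most $1+\ln(1+1/\zeta)$. By Markov's inequality, the probability in (b) is at most $2\zeta(6+\ln(1+1/\zeta))$. □

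## Finding an $\epsilon$-Optimal Strategy

Assume for now that $0<c(t)\le\kappa\, c(t')$ for all $t,t'\ge1$. Let $B\ge\max(4,\kappa)$ be an integer, to be fixed later, and let $k=\lceil(\ln B)/d\rceil$. Round values down into $\{0,1/B,\dots,(B-1)/B\}$. Truncation and rounding cost at most $2/(Bd)$.

Put $\tau=1/\sup_{t\ge1}c(t)$ and $\sigma=\min(m,\tau,k)$. Let $b=B$ if $m>B^{19}\tau$, and $b=B^{19}$ otherwise. Then $1/(b\tau)\le c(t)\le1/\tau$. We assume $\sigma\ge b^{18}$ and treat smaller $\sigma$ in the proof of Theorem 1. Figure 1 lists the remaining parameters, which we have not tried to optimize.

| Parameter | Meaning |
|---|---|
| $L=\lfloor\sigma/b^{17}\rfloor$ | Length of an epoch |
| $J=\lceil b^{20}\sigma/L\rceil+1$ | Number of epochs remembered |
| $M=\lfloor\sigma/b^{13}\rfloor$ | Size of the cache |
| $K=b^5$ | Number of copies that makes a value easy to find |
| $A=b^{18}$ | Spacing of slots |

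Figure 1: Parameters. The last three occur only in the analysis.

### Algorithm

Round $t$ lies in *epoch* $e(t)=\lceil t/L\rceil$, which ends in round $\bar t=Le(t)$. Call a value *invalid* in either of two cases:

- It was born on an action already touched in the same epoch.
- It has *expired*: at some time, more than $J$ epoch boundaries had passed since its origin or last sighting.

Let $\Gamma^-$ be $\Gamma$ with invalid values replaced by 0. With $j=e(t)-e(s)$, its repeat probability is $\lambda(s,t)\mathbf 1[j\le J]$. Its renewal probability $q^-$ is the part of the sum defining $q$ in which $e(r)>e(s)$ and $e(r)\ge e(t)-J$.

The *coarse game* $\hat\Gamma$ has renewal probability $q^-$ and repeat probability $\lambda(\bar s,\bar t)\mathbf 1[j\le J]$. These sum to at most one, because $q^-$ vanishes for $j=0$ and otherwise has mass at most $1-\lambda(\bar s,t)$.

**Lemma 3.** *$OPT(\hat\Gamma)\ge(1-b^{-17})OPT(\Gamma^-)$. Every strategy for $\hat\Gamma$ transfers explicitly to $\Gamma$, keeping a fraction $1-b^{-17}$ of its payoff.*

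*Proof.* We have $\lambda(s,\bar s)\lambda(\bar s,\bar t)=\lambda(s,t)\lambda(t,\bar t)$ and $q^-\le q$. Apply Lemma 1, labeling sightings in round $t$ by $\lambda(t,\bar t)$ for the first claim and by $(1-1/\tau)^L/\lambda(t,\bar t)$ for the second. Both labels lie in $[1-L/\tau,1]$. □

In $\hat\Gamma$ a known action matters only through its *class*, which consists of its last value and $\min(j,J+1)$. So the vector of class sizes is a Markov state, and Algorithm 1 solves $\hat\Gamma$ exactly.

**Algorithm 1** Solve the coarse game and transfer the solution.

```
Let W(k+1, x) = 0 for every vector x of class sizes
for t = k down to 1 do
  for each vector x do
    for each legal move a (Inv, Obs, or exploit a nonempty class) do
      Let Q(a) = E[ w_t · payoff + W(t+1, next vector) ] in the coarse game
    end for
    Let W(t, x) = max Q(a) and move(t, x) = argmax Q(a)
  end for
end for
return the table move, transferred to the real game by Lemma 3
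```

### Running Time Analysis

There are $B(J+2)=B^{O(1)}$ classes, each with at most $k$ actions. An observation hits a class with probability proportional to its size. Including the rounding of the input, the time is $O(k|V|)+(k+1)^{B^{O(1)}}$. During play, each move needs one table lookup and one step of the procedure in Lemma 1.

### Bounding the Loss

It remains to show that $\Gamma^-$ is worth almost as much as $\Gamma$. Copying an optimal strategy will not do, because that strategy might depend on invalid values.

Call an optimal strategy for $\Gamma$ the *guest*. We construct a *host*, which plays $\Gamma^-$, sees logs, and runs the guest in a simulated world. A round is *lost* if the host is paid less than the guest.

**Slots.** If $k\le b^{20}\sigma$, the game is *short* and has no slots. Otherwise $\sigma=\min(m,\tau)$, and the game is *wide* if $m>B^{19}\tau$ and *narrow* if not.

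Let $P$ be the least multiple of $L$ that is at least $m$ in a narrow game, or at least $\tau$ in a wide game. Let $R=AP$. Divide rounds $1,2,\dots$ into blocks of length $P$. Every $A$th block is a *slot*, starting from a uniformly random one of the first $A$. Since $P\le2b\sigma$, we have $R+P\le b^{20}\sigma<k$, and there are at most $2k/R$ slots.

The maximal intervals outside slots are *stretches*. Round 0 belongs to the first stretch.

**The Guest's World.** The host draws an independent *private* log for each action. It also keeps a *cache* of at most $M$ actions. The guest's world uses private log entries on cached actions and throughout slots, and true entries elsewhere. Each choice is made before the entry is drawn, so the guest's world has the correct law.

A guest's value is *genuine* if it is the same draw as the true value on that action and is valid for the host. In a wide game, a value that originated in an earlier stretch is *old*. A value that did not originate in a slot is *fake* if it is old or not genuine.

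**Play in a Stretch.**

1. If the guest observes, the host observes and passes on the result. The overwritten action leaves the cache if it was there.
2. If the guest looks at an uncached action, so does the host, which computes the guest's value from the logs. If that value is fake, there is a *miss*, and the action enters the cache. When the cache reaches size $M$, it is emptied and a *pause* begins. A pause lasts $\lceil b\tau\rceil$ stretch rounds, during which no misses are declared.
3. If the guest looks at a cached action, the host already knows the resulting value $u$. It uses the round to try to earn $u$ elsewhere.

For old values, rule 3 uses lists described before Lemma 6. For other values it uses a *pool* of $n_0$ actions: all $m$ in a narrow game, and a fixed set of $\lceil\sigma\rceil$ otherwise. Thus $\sigma\le n_0\le b\sigma$.

If the host has a *substitute* for $u$, it exploits that action, and dismisses it if its value has ended. If it has none, it looks at a uniformly random pool action, and appoints it if it holds a valid $u$.

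**Play in a Slot.** The host never observes in a slot. It draws the guest's observations privately.

In a narrow game the host looks at every action. It then knows all true logs up to the start of the slot, so it can compute the guest's play through the slot.

In a wide game the host redraws privately all past entries that the guest has not seen. This preserves the law of the guest's history and again lets the host compute the guest's play. The host spends the slot looking at its lists.

**Kinds of Fake.** An action is *exposed* in a round if it is cached or the host touched it earlier in that epoch. At most $L+M$ actions are exposed, and they are determined before the round's changes.

No value expires in a short or narrow game. In a wide game, no value expires within the stretch in which it originated. So a value that arises in a stretch, by observation or by birth on an unexposed action, starts out genuine. Every fake is therefore of one of three kinds:

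- *old*, in a wide game;
- *newborn*, meaning not old and born in a stretch on an exposed action;
- an *orphan*, in a narrow game, meaning once genuine, but its true counterpart changed during a slot.

We first bound the cost of the cache.

**Lemma 4.** *Misses and pauses occupy $O(k/b^3)$ rounds in expectation.*

*Proof.* A miss makes its action *dirty*. The action is *cleaned* when, in a stretch, it is overwritten or has a true change while uncached. Thus cached actions are dirty. A miss on a clean action is *primary*.

Cleaning ends the guest's value. So a newborn or an orphan causes at most one primary miss, and a newborn born on a cached action causes none. An old value causes at most one per stretch. In expectation:

- At most $kL/\tau$ newborns arise on uncached actions.
- At most $(m/\tau)(2k/A)$ orphans arise.
- At most $\sum_{x\ge1}(1-1/(b\tau))^x\le b\tau$ distinct old values are seen per stretch. The first look at an action in a stretch finds one only if the action has not changed since the slot.

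The expected number of primary misses is therefore $O(k\sigma/(\tau b^{17}))$.

A pause cleans each of the $M$ removed actions with probability at least $1/2$. Here we let the last pause run past round $k$ if necessary. Cleanings cannot outnumber primary misses, so the expected number of pauses is $O(k/(\tau b^4))$. Each pause accounts for $\lceil b\tau\rceil$ rounds and at most $M\le\tau$ later misses that are not primary. □

Next we show that the pool supplies what the guest needs.

**Lemma 5.** *For each $u$, the expected number of rounds lost under rule 3 to newborns and orphans of value $u$ is $O(k/b^4)$.*

*Proof.* A substitute's value ends with probability at most $1/\tau+1/m\le2/\sigma$ per round. So there are $O(k/\sigma)$ appointments and dismissals in expectation.

Call a round *scarce* if fewer than $K$ pool actions hold a valid $u$. In any other round a random look succeeds with probability at least $K/n_0$. Such looks therefore number $O(kn_0/(\sigma K))=O(k/b^4)$ in expectation. It remains to count the scarce rounds in which the guest exploits a newborn or an orphan of value $u$.

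*Newborns.* Fix the slots and a round $t$. We follow two populations up to the changes of round $t$. They start empty at the beginning of the current stretch in a wide game, and at round 1 otherwise. Births in round 0 are not counted.

The population $Z$ consists of true values. In each round choose $n_1=\lfloor n_0/2\rfloor$ unexposed pool actions, and add each $u$ born on them. These values are valid.

The population $F$ consists of the guest's newborns of value $u$, together with dummy tokens. We add dummy chances of birth so that every round $r$ has exactly $L+M$ chances, each of probability $c(r)\pi_r(u)$. A newborn overwritten by a private observation becomes a dummy. Dummies die independently, with the same probabilities as members of $Z$.

Treat each round's changes as one step, and the host's move as another. In the first step, survivals and births on different actions are independent, and those on the same action are mutually exclusive. In the second, at most one action is overwritten, chosen uniformly. So Lemma 2 applies to both populations, with the same survival probabilities. If $\mu$ is its sequence for $Z$, the sequence for $F$ is $\mu(L+M)/n_1\le6\mu/b^{13}$.

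Part (a) gives $\Pr(Z<K,\ \mu\ge4K)=O(1/K)$. Part (b), with $\zeta=24/b^8$, gives $\Pr(F\ge1,\ \mu<4K)=O(b^{-4})$. Hence $\Pr(F\ge1,\ Z<K)=O(b^{-4})$. Sum this over $t$.

*Orphans.* Now the game is narrow and the pool contains every action. Let $F$ and $Z$ instead count the guest's orphans and genuine values equal to $u$. These lie on distinct actions. Define

$$\phi(n)=\sum_{j=1}^n\min(1,K/j),\qquad \Phi=\phi(F+Z)-\phi(Z).$$

Then $\Phi\ge0$, and $\Phi=0$ initially. If each counted value is removed at rate 1, the drift of $\Phi$ is

$$-[\min(F+Z,K)-\min(Z,K)]\le0.$$

So the guest's observations do not increase $E\Phi$. New genuine values do not increase $\Phi$, since $\phi$ is concave.

The guest's changes in round $r$ amount to running this removal for time $-\ln(1-c(r))\le2/\tau$. If $F\ge1$ and $Z<K$ beforehand, the bracket is at least 1 for as long as a given orphan lasts. Then $E\Phi$ falls by at least $c(r)\ge1/(b\tau)$.

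Finally, in a slot round the true changes turn genuine values into orphans. This leaves $F+Z$ fixed and lowers $E\phi(Z)$ by at most $2K/\tau$. There are at most $2k/A$ slot rounds. So the expected number of scarce rounds in which the guest exploits an orphan is at most $4bKk/A=O(k/b^4)$. □

**Lists.** In a wide game, fix $u$ and a stretch followed by a slot that ends in round $t_0$. The guest's values $u$ from this stretch form two *cohorts*: those born in it and those observed in it. Each cohort gets a *list* of at most $n=\lfloor P/B\rfloor$ actions, and a number $a$.

For the born cohort, list $n$ actions that the host did not touch in the stretch. These exist because $m>bA\tau\ge R+n$. Independently, each holds in round $t_0$ a true $u$ born in the stretch, with a common probability that we call $a/n$.

For the observed cohort, consider the actions on which the guest last saw a cohort value. List the $n$ with the latest guest stamps, or all of them if there are fewer. Let $a=\sum\lambda(s,t_0)$, summed over their guest stamps $s$. These actions have been uncached since those stamps. So, given the guest's history before the slot, their true values last until $t_0$ independently, with probabilities $\lambda(s,t_0)$. For this cohort we condition on that history.

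Put $g=\max(0,\ln a)$ and $\alpha=b/A$. For $t>t_0$ write $y=z(t_0,t)$, so that $t-t_0\le b\tau y$. The cohort's *core* consists of the rounds with $(1+\alpha)y\le g$. Its *span* consists of those with $(1-\alpha)y\le g$.

In each slot the host retains, for each $u$, the one list so far whose core ends last, and looks at all its actions. This fits in the slot and keeps the listed values valid. When rule 3 calls for an old $u$, the host exploits a member of the retained list. It strikes off any member found not to hold its listed value.

**Lemma 6.** *For each $u$, the expected number of rounds lost under rule 3 to old values $u$ is $O(b^2k/A)$.*

*Proof.* At most $2n$ actions are listed per slot, so striking off costs $O(k/A)$ rounds. Every other lost round is of one of three types.

*The guest exploits a value after its cohort's span.* The probability that it exploits a value of a given cohort in round $t$ is at most

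$$\frac{R+t-t_0}{n}\,ae^{-y}\le\frac Rn\,e^{g-(1-\alpha)y}.$$

For a born cohort, there are at most $R+t-t_0$ relevant looks. Each first reveals a cohort value lasting until $t$ with probability at most $(a/n)e^{-y}$. For an observed cohort, the unlisted actions have distinct, earlier stamps. Their survival probabilities thus sum to at most $b\tau$ times the smallest listed one, and $n+b\tau\le R$.

Cap the displayed bound at 1 and sum it over the rounds after the span. This gives $O(b\tau\ln(R/n))=O(b^2\tau)$ per cohort.

*The round lies in some core.* It then lies in the core of the retained list, and all of that list's values have ended. Draw an observation target in advance for every round. Count the listed values that neither change nor are targeted in $(t_0,t]$. The indicators are pairwise nonpositively correlated, and their sum has mean

$$ae^{-y}(1-1/m)^{t-t_0}\ge ae^{-(1+\alpha)y}.$$

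By Chebyshev's inequality, the sum vanishes with probability at most $e^{(1+\alpha)y-g}$. Summing over the core gives $O(b\tau)$ per cohort.

*The round lies in a span but in no core.* View cores and spans as intervals on the hazard axis. Spans extend a component of the union of cores by $O(\alpha)$ times its length. The components ending before round $k$ have total length at most $2k/\tau$. So there are $O(\alpha bk)$ such rounds, plus at most one per cohort.

There are $O(k/(A\tau))$ cohorts for each $u$, which gives the bound. □

We can now prove the main result.

**Theorem 1.** *Let $\pi_t$ and $\pi_{Obs}(\cdot|t)$ be arbitrary functions of the round. Suppose $c(t)\le\kappa\,c(t')$ for all $t,t'\ge1$, where $\kappa\ge1$. Then a strategy $S$ with*

$$EPU(S)\ge EPU^*-\eta v_{max}/d$$

*can be computed in time $|V|(2/d)^{(\kappa/\eta)^{O(1)}}$.*

*Proof.* Suppose first that $c>0$ and $\sigma\ge b^{18}$. Apart from the rounds counted in Lemmas 4–6, a round can be lost in only three ways:

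- It lies in a slot. There are at most $2k/A$ such rounds.
- The host must innovate an action that the guest learned in a slot. This happens at most $2k/A$ times.
- The guest exploits a value that originated in a slot. The law of the guest's history does not depend on where the slots are, so this has probability at most $1/A$ in each round.

Summing Lemmas 5 and 6 over the $B\le b$ values, the expected number of lost rounds is $O(k/b^3)$. By (1) and the Cauchy–Schwarz inequality,

$$OPT(\Gamma)-OPT(\Gamma^-)=O\Big(\sqrt{k/(b^3d)}\Big)=O(1/(Bd)).$$

By Lemma 3, Algorithm 1 has total error $O(1/(Bd))$.

Three cases remain. If $c(t)=0$ for all $t\ge1$, stamps are irrelevant, and backward induction on the numbers of actions with each value is exact. If $\min(m,k)<b^{18}$, the rounded game has at most $(kB+1)^{b^{18}}$ states per round, and we solve it exactly.

If $\tau<b^{18}$, run Algorithm 1 with $L=1$ and $J=\lceil b\tau\ln(Bb\tau)\rceil$. Then $\hat\Gamma=\Gamma^-$, and strategies transfer to $\Gamma$ with all labels equal to 1. Let the host simply copy the guest. A look finds a newly expired value with probability at most $1/(Bb\tau)$, and that value lasts at most $b\tau$ rounds in expectation. Since the weights decrease, the loss is at most $1/(Bd)$.

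In every case, taking $B=\lceil C\kappa/\eta\rceil$ for a large absolute constant $C$ gives the stated error and time. □

### Arbitrary Probabilities of Change

Without a bound on $\kappa$, we let the classes of stamps adapt to the parameters.

**Theorem 2.** *Let $c(t)$, $\pi_t$ and $\pi_{Obs}(\cdot|t)$ be arbitrary functions of the round. For $\rho,\eta\in(0,1)$, put $\ell=2+\ln(1/(\rho\eta d))$. A strategy $S$ with*

$$EPU(S)\ge(1-\rho)EPU^*-\eta v_{max}/d$$

*can be computed in time $|V|\exp(O(\ell^4/\rho^3))$.*

*Proof.* Set $\delta=\rho/5$, $\xi=\eta/4$ and $k=\lceil\ln(1/\xi)/d\rceil$. Round values below $\xi$ to 0, and round the others down to powers of $1-\delta$. This leaves $B=O(\ell/\rho)$ values. Truncation and rounding cost a factor $1-\delta$ and an additive $2\xi/d$.

Put $H=\ln(k/\xi)$ and $\gamma=\xi\delta/(kB)$. An interval $[s_1,s_2]$ of stamps is *tight* in round $t$ if:

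1. $q(s_1,t;u)\le(1+\delta)q(s_2,t;u)+\gamma$ for every $u$; and
2. either $z(s_2,t)>H$ or $z(s_1,t)\le(1+\delta/H)z(s_2,t)+\gamma$.

Tight intervals stay tight. In the next round both $q$'s are multiplied by $1-c(t+1)$ and gain the same term, and both hazards gain the same term. In each round, append the newest stamp as a singleton, and merge adjacent intervals while their union is tight.

Pair off consecutive intervals. Since no pair can be merged, one of two things happens across each pair. Either some $q(\cdot,t;u)+\gamma/\delta$ falls by a factor $1+\delta$, or $z(\cdot,t)+\gamma H/\delta$ falls by a factor $1+\delta/H$ and ends with $z\le H$. All these functions decrease with the stamp. So the number of intervals is

$$O\big((B+H)\delta^{-1}\ln(1+\delta/\gamma)\big)=O(\ell^2/\rho^2).$$

Define a game by $\lambda'(s,t)=\lambda(s_1,t)$ and $q'(s,t;u)=q(s_2,t;u)$, where $[s_1,s_2]$ is the interval containing $s$. Unknown actions are unaffected. The numbers of actions with each last value in each interval form a Markov state. Backward induction solves this game in time $(k+1)^{O(\ell^3/\rho^3)}$. Its strategies transfer to $\Gamma$ without loss, by Lemma 1 with all labels 1.

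Conversely, transfer an optimal strategy from $\Gamma$. Label observations 1 and renewals $q'/q$, and multiply the label by $\lambda'/\lambda$ at each repeat. The probability that some renewal occurs with $q(s,t;u)<\gamma/\delta$ is at most $kB\gamma/\delta=\xi$. The probability that some value survives hazard more than $H$ after its first sighting is at most $ke^{-H}=\xi$. Outside these events, every label is at least

$$\frac{1-\delta}{1+\delta}\,e^{-\delta-k\gamma}\ge1-4\delta.$$

The total loss is thus at most a factor $1-5\delta$ and an additive $4\xi/d$. □

### History-Dependent Observations

**Proposition 1.** *Let $d\le1/2$. Suppose $\pi_{Obs}$ is an arbitrary function of the history, accessed by queries. Any algorithm, even a randomized one, with expected error at most $v_{max}/(64d)$ needs at least $2^{\lfloor1/d\rfloor-8}-1$ queries in the worst case, counting those made during play.*

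*Proof.* Take one action, with initial value 0 and no changes. Let $r=\lfloor1/d\rfloor$. Choose a uniformly random sequence of observe and exploit moves for rounds $2,\dots,r-1$. An observation returns 1 if it is made in round $r$ after exactly this sequence, and returns 0 otherwise.

An agent that knows the sequence obtains $EPU\ge\frac12\sum_{n\ge2r}(1-d)^{n-1}\ge1/(32d)$. Each query tests at most one sequence, and play tests one more. So $Q$ queries give expected $EPU$ at most $(Q+1)2^{2-r}/d$. This must be at least $1/(64d)$. □

## Example Computation

A small example shows why the transfer in Lemma 3 does not accumulate error. Take $c=0.01$ and $L=2$. Suppose the agent learns an action in round 1 and keeps exploiting it. The action starts with label $0.99$.

In round 2 the coarse game repeats with certainty, while the real game repeats with probability $0.99$. The label falls to $0.9801$.

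In round 3 a new epoch begins, and the coarse game repeats with probability $0.9801$. A flagged real repeat has probability $0.9801\times0.99$. Given a reported repeat, the label is therefore back at $0.99$. It alternates between these two numbers for as long as the value lasts.

## Related Work

Carr et al. (2008) solve simplified versions of the game. The closest earlier result is that of Carr et al. (2009), whose model, objective and horizon bound we use. Carr et al. (2012) and Carr (2013) develop faster implementations and compute near-equilibria. As far as we know, they give no subexponential worst-case bound. Yoshida, Hisakado, and Mori (2015) study a variant in which each agent remembers three actions.

The agent's problem is a partially observed restless bandit. Guha, Munagala, and Shi (2010) give a $(2+\epsilon)$-approximation for two-state arms, representing an arm by its last value and its age. Myopic play is optimal for identical, positively correlated two-state arms (Ahmad et al. 2009), and for multi-state arms under further conditions (Ouyang and Teneketzis 2013). These models have fixed transition laws and no innovation or observation moves. Tekin and Liu (2011) group together all ages beyond a threshold, as we do when $\tau$ is small.

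Several of our devices are borrowed. Simulating one policy inside a discretized problem is standard in approximation schemes for stochastic optimization, such as that of Fu, Li, and Xu (2018). The random placement of slots is the shifting technique of Hochbaum and Maass (1985). The cache follows the flush-when-full rule from paging (Karlin et al. 1988). The tight intervals are a form of the histograms of Datar et al. (2002) and Braverman and Ostrovsky (2007).

## Conclusion

For fixed $\eta$, near-optimal play can be computed in polynomial time when the value and observation distributions depend only on the round and the probabilities of change stay within a fixed ratio. Without the ratio condition, quasi-polynomial time suffices. With an oracle for history-dependent observations, exponential time is necessary.

Our exponents are far too large for practical use. The schemes are also not fully polynomial: with the game fixed and $\eta$ tending to zero, the lookahead bound is the smaller one. We leave open whether the time can be made polynomial in $1/\eta$, and whether Theorem 1 holds without the ratio condition.

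## References

Ahmad, S. H. A.; Liu, M.; Javidi, T.; Zhao, Q.; and Krishnamachari, B. 2009. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Transactions on Information Theory* 55(9).

Braverman, V., and Ostrovsky, R. 2007. Smooth histograms for sliding windows. In *FOCS*.

Carr, J. R. 2013. *Generation and Analysis of Strategies in an Evolutionary Social Learning Game*. Ph.D. dissertation, University of Maryland.

Carr, R.; Raboin, E.; Parker, A.; and Nau, D. 2008. When innovation matters: An analysis of innovation in a social learning game. In *ICCCD*.

Carr, R.; Raboin, E.; Parker, A.; and Nau, D. 2009. Near-optimal play in a social learning game. University of Maryland.

Carr, R.; Raboin, E.; Parker, A.; and Nau, D. 2012. Theoretical and experimental analysis of an evolutionary social-learning game. Technical Report CS-TR-5005, University of Maryland.

Datar, M.; Gionis, A.; Indyk, P.; and Motwani, R. 2002. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing* 31(6).

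Fu, H.; Li, J.; and Xu, P. 2018. A PTAS for a class of stochastic dynamic programs. In *ICALP*.

Guha, S.; Munagala, K.; and Shi, P. 2010. Approximation algorithms for restless bandit problems. *Journal of the ACM* 58(1).

Hochbaum, D. S., and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1).

Karlin, A. R.; Manasse, M. S.; Rudolph, L.; and Sleator, D. D. 1988. Competitive snoopy caching. *Algorithmica* 3.

Ouyang, Y., and Teneketzis, D. 2013. On the optimality of myopic sensing in multi-state channels. arXiv:1305.6993.

Rendell, L., et al. 2010. Why copy others? Insights from the social learning strategies tournament. *Science* 328.

Tekin, C., and Liu, M. 2011. Optimal adaptive learning in uncontrolled restless bandit problems. arXiv:1107.4042.

Yoshida, S.; Hisakado, M.; and Mori, S. 2015. Interactive restless multi-armed bandit game and swarm intelligence effect. arXiv:1503.03964.
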